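# Blind Multi-Layer Bilinear Inference: Recovery from Linearly Many Columns and a Quadratic Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of all weight matrices of a multi-layer generalized bilinear model from $K$ output columns, without pilots. The depth is fixed, the widths are arbitrary fixed multiples of $N$, and the weights are Gaussian. The prior and channels are known, sign-symmetric and non-degenerate: the linear gains and the input kurtosis are nonzero, and every hidden layer is nonlinear at fourth order. One-bit relays and sigmoid belief networks qualify.

We prove three results. First, once $K$ exceeds a constant times $N$, an exponential-time estimator recovers every layer, up to signed permutations, with normalized mean square error $O(N/K)+o(1)$. Second, $K=N^{2+\delta}$ columns allow recovery in operator norm in polynomial time. Third, suppose that the first hop has additive Gaussian noise and the prior has an exponential moment. Then the rate $N/K$ cannot be improved. Moreover, for $K\le N^{2-\delta}$, polynomials of degree $N^{\delta/60}$ in the first-hop signal cannot estimate the fourth-order tensor of source signatures, even when given all later layers. Neither sample exponent depends on the depth.

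## I. Introduction

Dictionary learning, blind source separation, and joint channel and data estimation all ask for two matrices, given a noisy entrywise function of their product. The BiG-AMP algorithm [1] and the replica analysis of [2] address this problem when all dimensions grow proportionally. Zou, Zhang and Yang [3] extended both to the cascade

$$X_{\ell+1}=\phi_\ell(H_\ell X_\ell,W_\ell),\qquad \ell=1,\dots,L. \tag{1}$$

Here $X_\ell\in\mathbb R^{N_\ell\times K}$, the map $\phi_\ell$ acts entrywise, $W_\ell$ is i.i.d. noise, and only $Y=X_{L+1}$ is observed. The model describes multi-hop relays with unknown channels and deep generative networks with unknown weights.

The ML-BiGAMP algorithm of [3] aims to estimate every layer when $K$ is proportional to the widths. Its state evolution agrees with a replica computation, which suggested that it might be Bayes-optimal. Both derivations are heuristic, and the underlying one-layer formula has since been found to be inexact [4]. Two basic questions remain. Do proportionally many columns contain enough information to separate the layers? If so, can an efficient algorithm extract it?

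For square, noiseless independent component analysis (ICA), Auddy and Yuan [5] obtained a linear statistical sample complexity and an efficient quadratic one. They also gave a worst-case lower bound for polynomials of logarithmic degree. The deep recovery results [6], [7] rely on sparse weights. For dense layers, one cannot simply apply ICA repeatedly: hidden signals are dependent, and noise, quantization and narrow layers prevent the inversion of one layer to reach the next.

The main contributions, all under Assumption 1 below, are as follows.

- We show that $K=O(N)$ columns determine all layers to normalized error $O(N/K)+o(1)$ (Theorem 1). This is the regime of [3], with a bounded number of observed scalars per unknown weight. Hidden layers may be wider than the output.
- We give a polynomial-time algorithm for $K=N^{2+\delta}$ (Theorem 2). Lipschitz message passing receivers then perform as if the weights were known (Corollary 1).
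- For a first hop with Gaussian noise and a prior with an exponential moment, we prove a low-degree lower bound for $K\le N^{2-\delta}$ (Theorem 3). This is evidence that the exponent 2 is necessary. It is not an unconditional hardness result.

The algorithm reads all layers at once. Each hidden unit appears as a plane in the fourth cumulant of the output. The covariance identifies its layer and a basis of its plane, and the sixth cumulant gives the weight between two units.

Several ingredients come from earlier work. Products of weight matrices appear as the "entangled weights" of [8], which uses queries. The cumulant hierarchy for Gram matrices is due to Hanin [9]. Wu et al. [10] propagate cumulants through a fixed random network by Hermite diagrams, with guarantees for polynomial activations. Random tensor contractions follow [11], the counting in Lemma 3 follows the graph matrix method [12], and the lower bound starts from [13].

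Section II states the assumptions, and Section III presents the algorithm. Section IV gives its guarantees, and Section V gives the lower bound. The main proofs are in the appendices.

*Notations:* We write $N=N_1$ and $n=N_{L+1}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and a dot denotes the Euclidean pairing of tensors. A *flattening* of a tensor is a matrix obtained by splitting its indices into two nonempty groups. The norm $\|\cdot\|_\flat$ is the operator norm of the flattening that separates the first index. Constants $C$ do not depend on $N$ or $K$.

An event holds *w.o.p.* if it fails with probability $O(N^{-A})$ for every $A$. We write $\xi\prec a$ if $|\xi|\le N^\varepsilon a$ w.o.p. for every $\varepsilon>0$. Such bounds survive polynomially large unions. They can be integrated, since all moments below are polynomially bounded.

## II. Model and Examples

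### A. Assumptions

The depth $L$ and the ratios $\beta_\ell=N_{\ell+1}/N_\ell$ are fixed. The entries of $H_\ell$ are i.i.d. $\mathcal N(0,1/N_\ell)$, and those of $X_1$ are i.i.d. copies of a variable $\mathsf x_1$. The weights, inputs and noises are independent. Define a scalar chain by

$$\chi_\ell=\mathbb E\,\mathsf x_\ell^2,\quad \mathsf z_\ell\sim\mathcal N(0,\chi_\ell),\quad \mathsf x_{\ell+1}=\phi_\ell(\mathsf z_\ell,w),\quad c_\ell=\mathbb E[\mathsf x_{\ell+1}\mathsf z_\ell]/\chi_\ell .$$

Its fourth cumulants give the quartic forms

$$p_1(s,\mu)=\tfrac1{24}\kappa_4(s\,\mathsf x_1),\qquad p_{\ell+1}(s,\mu)=\tfrac1{24}\kappa_4(s\,\mathsf x_{\ell+1}+\mu\,\mathsf z_\ell/\chi_\ell).$$

**Assumption 1.**

- (a) The law of $\mathsf x_1$ is symmetric and has all moments. For every $z$, $\phi_\ell(-z,w)$ has the law of $-\phi_\ell(z,w)$. Each moment $\mathbb E|\phi_\ell(z,w)|^k$ is polynomially bounded in $z$.
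- (b) Every $c_\ell$ is nonzero.
- (c) $\kappa_4(\mathsf x_1)\neq0$, and $p_\ell$ is not a multiple of $s^4$ for $2\le\ell\le L$.

The channels need not be continuous or invertible. Some condition like (c) is needed, since a Gaussian input or a linear Gaussian relay leaves a rotation unidentifiable. The next assumption is used only for lower bounds.

**Assumption 2.** The first channel is $\phi_1(z,w)=\varphi(z+\sigma w',w'')$, where $\sigma>0$ and $w'\sim\mathcal N(0,1)$ is independent of $w''$. The prior has a finite exponential moment.

### B. Examples

Let $m(z)=\mathbb E\,\phi_\ell(z,w)$. Suppose that $m(z)/z$ is nonnegative, nonincreasing and nonconstant on $(0,\infty)$. Then $c_\ell>0$. Also $\mathbb E[m(\mathsf z_\ell)(\mathsf z_\ell^3-3\chi_\ell\mathsf z_\ell)]<0$, because $z^4-3\chi_\ell z^2$ has mean zero and changes sign once in $|z|$. Thus $p_{\ell+1}$ contains $s\mu^3$.

With binary inputs, Assumption 1 therefore covers one-bit relay chains $\operatorname{sign}(z+\sigma w)$, $\tanh$ networks, and sigmoid belief networks with $\pm1$ units and no biases. The last channel may be linear.

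## III. The Algorithm

### A. Problem Formulation

Permuting unobserved units or changing their signs leaves the law of $Y$ unchanged. We therefore use

$$\operatorname{loss}(\hat H)=\min_{\Pi}\sum_{\ell=1}^L\frac{\|\hat H_\ell-\Pi_{\ell+1}H_\ell\Pi_\ell^\top\|_F^2}{N_{\ell+1}},$$

where $\Pi_1,\dots,\Pi_L$ are signed permutation matrices and $\Pi_{L+1}=I$. The zero estimator has expected loss $L$.

### B. Cumulants of the Output

Let $x_\ell$ and $y$ denote single columns, and let $\langle\cdot\rangle$ denote expectation given the weights. Let $\kappa_m$ be the $m$th cumulant tensor of $y$ under $\langle\cdot\rangle$. Put $\Sigma_1=\chi_1I$, $J_1=0$, $A_{L+1}=I$, and

$$J_{\ell+1}=c_\ell(H_\ell\Sigma_\ell H_\ell^\top-\chi_\ell I),\qquad \Sigma_{\ell+1}=\chi_{\ell+1}I+c_\ell J_{\ell+1},\qquad A_\ell=c_\ell A_{\ell+1}H_\ell .$$

Write $\Sigma=\Sigma_{L+1}$, and let $U_\ell$ be the set of units in layer $\ell$. For $u\in U_\ell$, set $a_u=A_\ell e_u$ and $b_u=A_\ell J_\ell e_u$. A subscript $u$ on a bivariate form means the form of its layer, evaluated at $(a_u\cdot\theta,b_u\cdot\theta)$.

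**Proposition 1 (Cumulants).** *Under Assumption 1, we have $\kappa_2=\Sigma+E_2$, $\kappa_4=T_4+E_4$ and $\kappa_6=T_6+E_6$, where the symmetric tensors $T_4,T_6$ satisfy*

$$T_4\cdot\theta^{\otimes4}=24\sum_up_u,\qquad T_6\cdot\theta^{\otimes6}=720\sum_ur_u+360\sum_{u,v}\sum_{i,j=1}^2\Gamma_{ui,vj}(\partial_ip)_u(\partial_jp)_v .$$

*The $r_\ell$ are fixed sextic forms. The matrix $\Gamma$ is symmetric, and*

$$\Gamma_{w2,u1}=(H_\ell)_{wu}\qquad(w\in U_{\ell+1},\ u\in U_\ell).$$

*The errors obey $\|E_m\|_F\prec1$ and $\|E_m\|_\flat\prec N^{-1/2}$. W.o.p., $\Gamma$ and all flattenings of $T_4,T_6$ have norm at most $C$. For every $m\ge2$, all flattenings of $\kappa_m$ have norm $\prec1$, and $\|\kappa_m\|_\flat\le C_m$ w.o.p.*

*Proof:* See Appendix A.

Let $d_\ell$ be the dimension of the span of $\partial_1p_\ell,\partial_2p_\ell$. Since $p_\ell(0,\mu)=0$, we have $d_\ell\le1$ exactly when $p_\ell$ is a multiple of $s^4$. Thus $d_1=1$ and $d_2=\dots=d_L=2$.

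Let $\tau$ denote the limiting normalized trace, and put $\rho_\ell=(\prod_{j=\ell}^Lc_j^2\beta_j)^{1/2}$. The *frame* $V_u$ of $u\in U_\ell$ consists of the first $d_\ell$ of the columns

$$a_u/\rho_\ell,\qquad b_u/\big(\rho_\ell\,\tau(J_\ell^2)^{1/2}\big).$$

Its range is the *block* of $u$. Output units have no frame if $d_{L+1}=0$.

**Proposition 2 (Geometry).** *Under Assumption 1, the matrices $A_\ell,J_\ell,\Sigma$ have norm at most $C$ w.o.p. For $u\neq v$, $\xi\in\{a_u,b_u\}$, $\xi'\in\{a_v,b_v\}$ and $0\le k\le2$, we have $\xi^\top\Sigma^k\xi'\prec N^{-1/2}$. Up to errors $\prec N^{-1/2}$,*

$$V_u^\top V_u=I,\qquad V_u^\top\Sigma V_u=S_\ell,\qquad V_u^\top\Sigma^2V_u=S_\ell^2+\Delta_\ell\qquad(u\in U_\ell),$$

*for deterministic $S_\ell,\Delta_\ell$. The numbers $s_\ell=(S_\ell)_{11}=\sum_{j=\ell}^{L+1}\chi_j\rho_j^2$ are distinct. If $d_\ell=2$, then $(S_\ell)_{12}\neq0$, and $\Delta_\ell$ is diagonal with strictly increasing diagonal.*

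*Proof:* See Appendix B.

### C. The Procedure

Define deterministic symmetric tensors $t_\ell$ and $\gamma_{\ell i}$ on $\mathbb R^{d_\ell}$ by

$$24p_u=t_\ell\cdot(V_u^\top\theta)^{\otimes4},\qquad(\partial_ip)_u=\gamma_{\ell i}\cdot(V_u^\top\theta)^{\otimes3}.$$

For $i\le d_\ell$, choose symmetric tensors $h_{\ell i}$ with $h_{\ell i}\cdot\gamma_{\ell j}=\mathbf 1_{i=j}$.

A symmetric 4-tensor acts as a self-adjoint map on symmetric matrices. For $d_\ell\ge1$, the range of $t_\ell$ contains an invertible matrix. Indeed, a linear space of singular symmetric $2\times2$ matrices has dimension at most one, which would make $p_\ell$ a multiple of a fourth power. Fix $f_\ell$ in this range with $\|f_\ell\|_F=1$ and $t_\ell(f_\ell)$ invertible.

Let $2g_0>0$ bound from below the singular values of all $t_\ell(f_\ell)$, and the commutator norms $\|[S_\ell,\Delta_\ell]\|$ for $d_\ell=2$.

We estimate cumulants by Good's formula [14]. For $m$ independent columns and $\omega=e^{2\pi\mathrm i/m}$,

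$$\tilde y=\sum_{a=1}^m\omega^ay^a\qquad\text{satisfies}\qquad\langle\tilde y^{\otimes m}\rangle=m\kappa_m, \tag{2}$$

because the lower cumulants of $\tilde y$ vanish. Let $\hat\kappa_m$ be the average of $\operatorname{Re}\tilde y^{\otimes m}/m$ over a batch. The columns are split into a bounded number of equal batches, one for each estimate below.

**Algorithm 1.**

*Step 0 (list).* Produce an estimate $\tilde\Sigma$ and a list of symmetric matrices in one of two ways.

- *Exhaustive version.* Compute the median-of-means estimates $\tilde\Sigma,\tilde T$ of Appendix C-C. List $\tilde T(F)$ for all $F$ in a fine net of the symmetric matrices with rank at most two and $\|F\|_F\le2$.
- *Efficient version.* Set $\tilde\Sigma=\hat\kappa_2$ and $q=\lceil1/\delta\rceil+1$. Form estimates $\hat\kappa_4^{(1)},\dots,\hat\kappa_4^{(q+1)}$. In each of $N^C$ trials, draw a standard Gaussian symmetric matrix $F_0$ and compute $F_j=\hat\kappa_4^{(j)}(F_{j-1})$ for $j\le q$. Let $F$ be the best rank-two approximation of $F_q/(C'\sqrt{\log N})$. If $\|F\|_F\le2$, list $\hat\kappa_4^{(q+1)}(F)$.

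*Step 1 (planes).* For each listed matrix whose singular values satisfy $\sigma_2-\sigma_3\ge g_0$, let $P$ hold its top two singular vectors. Put $S=P^\top\tilde\Sigma P$ and $\Delta=P^\top\tilde\Sigma^2P-S^2$. Discard $P$ if $\|[S,\Delta]\|<g_0$. Otherwise, change its orthonormal basis so that $\Delta$ is diagonal and increasing. Label it by the $\ell$ for which $s_\ell$ is nearest to $S_{11}$. Choose the sign of its second column so that $S_{12}$ has the sign of $(S_\ell)_{12}$.

*Step 2 (lines).* For each listed matrix with $\sigma_1-\sigma_2\ge g_0$, take its top singular vector $\theta$. Discard it if its projection on a retained plane has norm above $1/2$. Otherwise label it by the $s_\ell$ nearest to $\theta^\top\tilde\Sigma\theta$. Then remove all frames labelled $L+1$. Among frames whose first columns have absolute inner product above $1/2$, keep one. Call the survivors $\hat V_u$. Return zero if their numbers are not $N_1,\dots,N_L$.

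*Step 3 (weights).* Let $\hat B_{\ell i}\in\mathbb R^{n^3\times N_\ell}$ have columns $\hat V_u^{\otimes3}h_{\ell i}$, and clip its singular values at a large constant. Return the following matrices, clipped in the same way:

$$\hat H_\ell=\tfrac1{36}\hat B_{\ell+1,2}^\top\,\hat\kappa_6\,\hat B_{\ell1}\quad(\ell<L),\qquad\hat H_L=\tfrac1{6c_L}\hat\kappa_4\,\hat B_{L1}.$$

### D. Computational Complexity

The exhaustive version takes time $e^{O(N)}$ for polynomially bounded $K$. Each trial of the efficient version costs $O(KN^2)$ arithmetic operations, and the remaining steps are polynomial. The exponent in the number of trials depends on the model and on $\delta$.

## IV. Performance Analysis

**Theorem 1 (Linear sample size).** *Under Assumption 1, there is a constant $C$ such that, for $K\ge CN$, every $\varepsilon>0$ and large $N$, the exhaustive version satisfies*

$$\mathbb E\operatorname{loss}(\hat H)\le CN/K+N^{-1+\varepsilon}.$$

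*If Assumption 2 also holds, every estimator has expected loss at least $(1-o(1))\big(1+\chi_1K/(\sigma^2N)\big)^{-1}$.*

*Proof:* See Appendices C and D.

Under both assumptions, the optimal error in the large system limit of [3] is therefore of order $\alpha=N/K$ for small $\alpha$.

**Theorem 2 (Polynomial time).** *Under Assumption 1, let $0<\delta\le1$ and $K=\lceil N^{2+\delta}\rceil$. The efficient version has $\operatorname{loss}(\hat H)\prec1/N$. For suitable signed permutations, with $\Pi_{L+1}=I$,*

$$\max_\ell\|\hat H_\ell-\Pi_{\ell+1}H_\ell\Pi_\ell^\top\|\prec N^{-\delta/2}.$$

*Proof:* See Appendix C.

To estimate the signals, consider a receiver that computes a fixed number of vectors from $y$. Each step multiplies a vector by some $H_\ell$ or $H_\ell^\top$, or applies a fixed odd Lipschitz function entrywise to earlier vectors of one layer. ML-AMP [15], with deterministic scalar variances and Lipschitz denoisers, has this form.

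**Corollary 1.** *In the setting of Theorem 2, running such a receiver with $\hat H$ instead of $H$ changes its output, after relabelling, by $\prec N^{-\delta/2}\|y\|$. Whenever it attains the asymptotic known-weight MMSE, so does the blind receiver, up to relabelling.*

*Proof:* The receiver commutes with signed permutations, and its vectors have norm at most $C\|y\|$ w.o.p. Apply Theorem 2 at each multiplication. ∎

## V. Relation to the Exact MMSE Estimator

Without pilots, the posterior mean of each $H_\ell$ is zero by symmetry. A comparison with the MMSE estimator therefore needs an invariant target. We use the tensor of end-to-end source signatures,

$$T_{\rm in}=\sum_{u\in U_1}(H_L\cdots H_1e_u)^{\otimes4}.$$

It satisfies $\mathbb E\|T_{\rm in}\|_F^2\asymp N$ by Proposition 2. It is also a Lipschitz function of the weights in Frobenius norm when their operator norms are bounded, by telescoping and (4) below. By Theorem 1, its relative MMSE is $O(N/K)+o(1)$.

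Under Assumption 2, let $R=H_1X_1+\sigma W'$ be the signal at the first relay. Let $\mathcal G$ be the $\sigma$-field generated by $H_1H_1^\top$, by $H_2,\dots,H_L$, and by all noise applied after $R$. A receiver that knows $R$ and $\mathcal G$ can compute $Y$.

**Theorem 3 (Low-degree barrier).** *Under Assumptions 1 and 2, let $0<\delta\le1$ and $K\le N^{2-\delta}$. Every tensor-valued polynomial $f$ in $R$, of degree at most $N^{\delta/60}$ and with $\mathcal G$-measurable coefficients, satisfies*

$$\mathbb E\|f-T_{\rm in}\|_F^2\ge\mathbb E\|T_{\rm in}\|_F^2-C.$$

*Proof:* See Appendix D.

For small fixed $N/K$, the MMSE estimator thus explains almost all of the target, while these polynomials explain a fraction $O(1/N)$. For polynomial channels, the theorem directly covers polynomials in $Y$ of degree at most $N^{\delta/60}/C$. For other channels, it bounds low-degree methods in an easier problem. Concluding that all efficient algorithms fail requires the low-degree heuristic [13].

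## VI. Conclusion

For symmetric non-degenerate channels, all layers of (1) can be recovered blindly from linearly many columns, and in polynomial time from $N^{2+\delta}$ columns. Under Assumption 2, a low-degree bound matches the second exponent. We have not determined the exact MMSE or the smallest admissible ratio $K/N$. Channels without sign symmetry, such as ReLU, are not covered.

## Appendix A: Proof of Proposition 1

### A. Entrywise Bounds

Call a random vector $\xi$ of fixed dimension *mean-like with center* $\xi_0$ if $\mathbb E\xi=\xi_0+O(1/N)$ and its joint cumulants of order $j\ge2$ are $O(N^{1-j})$.

**Lemma 1.** *Let $\xi$ be mean-like. Let $f$ be smooth near $\xi_0$, and suppose that the moments of $f(\xi)$ are polynomially bounded in $N$. Then $f(\xi)$ is mean-like with center $f(\xi_0)$. If $f$ vanishes to order $r$ at $\xi_0$, then $\mathbb Ef(\xi)=O(N^{-r/2})$.*

*Proof:* Every $L^p$ norm of $\xi-\xi_0$ is $O(N^{-1/2})$. This gives the claims about means. It also lets us replace $f$ by a Taylor polynomial, with an error smaller than any prescribed power of $N$.

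By the Leonov–Shiryaev formula [16], a joint cumulant of $j$ monomials is a sum of products of cumulants of $\xi$. The sum runs over partitions that connect the $j$ monomials. Their blocks satisfy $\sum(|b|-1)\ge j-1$, which gives the required order. ∎

Fix finitely many columns and average over the weights as well. We claim that the Gram matrix $G_\ell=(x_\ell^a\cdot x_\ell^b/N_\ell)_{a,b}$ is mean-like with center $\chi_\ell I$.

This is clear for $\ell=1$. Given $G_\ell$, the units of the next layer are i.i.d., with pre-activations $\mathcal N(0,G_\ell)$. A conditional cumulant of order $k$ of $G_{\ell+1}$ is therefore $N_{\ell+1}^{1-k}$ times a function of $G_\ell$. That function grows polynomially, and it is smooth at positive definite matrices because the Gaussian density is. Lemma 1 and the law of total cumulance [16] complete the induction.

Now fix a layer and write $z=H_\ell x_\ell$, $\chi=\chi_\ell$, $c=c_\ell$.

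**Lemma 2.** *(a) An entry of $\kappa_j(z)$ is $\prec N^{1-j/2}$. It is $\prec N^{-(j-1)/2}$ if some index occurs an odd number of times.*

*(b) Let $w_1,\dots,w_r$ be distinct, and let $f_1,\dots,f_r$ be polynomially bounded. If $f_1$ is orthogonal under $\mathcal N(0,\chi)$ to all polynomials of degree below $D$, then $\langle\prod_if_i(z_{w_i})\rangle\prec N^{-D/4}$.*

*Proof:* We bound the $p$th moment for even $p$.

(a) Apply (2) to $p$ independent groups of $j$ columns. Wick's formula in $H_\ell$ gives a sum of products of $pj/2$ variables $\tilde x^a\cdot\tilde x^b/N_\ell$, where $a,b$ label the groups. These variables are linear in $G_\ell$. Expand the expectation into joint cumulants. A partition with $k$ blocks contributes $O(N^{k-pj/2})$.

A cyclic shift within group $a$ preserves the law and multiplies $\tilde x^a$ by a primitive $j$th root of unity. A nonzero block must therefore contain all $j$ occurrences of $a$ or none, so $k\le p$. If an index has odd multiplicity, each Wick pairing joins every group to another group. Then $k\le p/2$.

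(b) The moment equals $\mathbb E\prod_i\Psi_i(G_\ell)$, where $\Psi_i(G)=\mathbb E\prod_{a\le p}f_i(g^a)$ and $g\sim\mathcal N(0,G)$. A derivative of order $k$ of $\Psi_1$ at $\chi I$ integrates $\prod_af_1(g^a)$ against a polynomial of degree at most $2k$. It vanishes if $2k<pD$. Lemma 1 gives $O(N^{-pD/4})$. ∎

In particular, $\kappa_2(z)_{ww}-\chi\prec N^{-1/2}$.

### B. Reduction to Trees

Fix $m$. For $k\le m$, replace the conditional moment $\mathbb E[\phi_\ell(z,w)^k\mid z]$ by its Hermite expansion in degrees below $D=2m$. By Lemma 2(b) and telescoping, each entry of $\kappa_m(x_{\ell+1})$ changes by $\prec N^{-m/2}$. The tensor thus changes by $\prec1$ in Frobenius norm.

Let $\Lambda^\circ(t)=\log\langle e^{t\cdot z}\rangle-\chi\|t\|^2/2$ and $\lambda(s,\mu)=\log\mathbb E\,e^{s\phi_\ell(\mu+\mathsf z_\ell,w)}$, as formal series. A Gaussian change of measure and sign symmetry give

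$$\lambda(s,\mu)=\tfrac12\chi_{\ell+1}s^2+cs\mu+p_{\ell+1}(s,\mu)+r_{\ell+1}(s,\mu)+\cdots,$$

where $r_{\ell+1}$ is the sextic part. Every term is divisible by $s$. Truncation preserves the terms of $\mu$-degree below $D$.

For polynomial conditional moments we have the exact formal identity

$$\langle e^{\theta\cdot x_{\ell+1}}\rangle=e^{\Lambda^\circ(\partial_\mu)}\exp\Big(\sum_w\lambda(\theta_w,\mu_w)\Big)\Big|_{\mu=0}.$$

Its logarithm is a sum over connected bipartite multigraphs, finitely many at order $m$. A white vertex carries a summed label $w$ and a term of $\lambda$, hence at least one factor $\theta_w$. A black vertex of degree $j\ge2$ carries $\kappa_j(z)$, with $\chi I$ subtracted if $j=2$.

Group the labellings by their equality pattern, and merge equally labelled white vertices. Merging cannot decrease the cycle rank. If the merged graph has $r$ white vertices and cycle rank $g$, then $\sum_{\rm black}(j-1)=r-1+g$.

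By Lemma 2, a black vertex contributes $\prec N^{-(j-1)/2}$. An extra factor $N^{1/2}$ occurs only if $j\ge4$ and all its edge multiplicities are even. The parallel edges at such a vertex contribute at least two to $g$. The squared Frobenius norm is therefore

$$\prec N^{r}N^{-(r-1+g)}N^{\lfloor g/2\rfloor},$$

which is at most $1$ when $g\ge1$. Thus $\kappa_m(x_{\ell+1})$ equals its sum of tree diagrams, up to an error $\prec1$ in Frobenius norm. Trees use only $\mu$-degrees below $m$, so truncation does not affect them.

### C. Flatness of the Errors

Call a tensor depending on the weights *regular* if it has two properties. It is equivariant under signed permutations of every layer. For all $p$ and $A$, it lies within $N^{-A}$ in $L^p$ of a polynomial in the weights of bounded degree.

Sums and contractions preserve regularity. All cumulant tensors above are regular, by Lemma 2(b) with large $D$ and induction over layers.

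**Lemma 3.** *If $E$ is regular, has order at least two, and $\|E\|_F\prec1$, then $\|E\|_\flat\prec N^{-1/2}$.*

*Proof:* Projection onto Hermite polynomials of bounded degree preserves equivariance and does not increase $\mathbb E\|E\|_F^2$. We may therefore assume that $E$ is a polynomial.

A term of its Hermite expansion consists of a tuple of tensor indices and a multigraph on the units. There are boundedly many permutation orbits of such terms, and coefficients are constant on each orbit. Sign equivariance forces each unit to have even total multiplicity, counting its degree and its occurrences in the tuple.

Consider one orbit, with $v$ distinct units and coefficient one, and let $M$ be its first-index flattening. Then $\mathbb E\|M\|_F^2\asymp N^v$. Expand

$$\mathbb E\operatorname{tr}(MM^\top)^2=\sum_{i,i',I,I'}\mathbb E\,M_{iI}M_{i'I}M_{iI'}M_{i'I'}.$$

In a nonzero term, each edge, and hence each unit, occurs in at least two of the four factors. Suppose that every unit occurs in exactly two. Then $i$ occurs only in the first and third factors, and so does its whole connected component in the first multigraph. By parity, that component contains an index of $I$, which also occurs in the second factor. This is a contradiction. At most $2v-1$ units occur, so the sum is $O(N^{2v-1})$.

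The triangle inequality and the orthogonality of orbits now give, for the flattening $M$ of $E$,

$$N^{-1}\mathbb E\|MM^\top\|_F^2\le C\big(N^{-1}\mathbb E\|M\|_F^2\big)^2 .$$

The matrix $MM^\top$ is again an equivariant polynomial, so we may iterate. We obtain $\mathbb E\operatorname{tr}(MM^\top)^{2^k}\le C_kN(N^{-1}\mathbb E\|E\|_F^2)^{2^k}$ for every $k$. Markov's inequality finishes the proof. ∎

### D. Flattenings

Contract two tensors of order at least two along one index. In any flattening of the result, one tensor has an input index and the other has an output index. Direct the contracted index from the former to the latter. The flattening then factors through flattenings of the two tensors, so its norm is at most the product of theirs (compare [17]).

Consequently, the flattenings of a tree are bounded by products of flattening norms at its vertices. For $\|\cdot\|_\flat$, root the tree at the separated index. Only $\flat$-norms are then needed. White vertices are diagonal tensors, whose flattenings are bounded.

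The input cumulants are diagonal, and $\|H_\ell\|\le C$ w.o.p. Induction over layers, using Part B and Lemma 3, proves the asserted bounds on all $\kappa_m$.

Rooting a tree at a black vertex gives a further consequence. Changing that vertex's tensor by $\prec1$ in Frobenius norm changes the tree by $\prec1$. We may thus substitute the approximations from the previous layer.

### E. Orders Two, Four and Six

Count the factors $\theta_w$ in the vertex degrees. All degrees are even, and a tree of order $m$ has $\sum(\deg-2)=m-2$. At order four there is one vertex of degree four. At order six there is one of degree six, or there are two of degree four. These two cannot both be black, since $\lambda$ has no term $\mu^2$.

Let $\Lambda_m$ and $\Lambda'_m$ be the approximate degree-$m$ parts of the cumulant generating functions of $x_\ell$ and $x_{\ell+1}$. Put $H=H_\ell$, $\mu=J_{\ell+1}\theta$ and $\nu_w=\partial_2p_{\ell+1}(\theta_w,\mu_w)$. Summing the trees gives

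$$\Lambda_2'=\tfrac12\theta^\top\Sigma_{\ell+1}\theta,\qquad\Lambda_4'=\Lambda_4(cH^\top\theta)+\sum_wp_{\ell+1}(\theta_w,\mu_w),$$

$$\Lambda_6'=\Lambda_6(cH^\top\theta)+\sum_wr_{\ell+1}(\theta_w,\mu_w)+\frac{\nu^\top J_{\ell+1}\nu}{2c}+\nu^\top H\,(\nabla\Lambda_4)(cH^\top\theta).$$

Starting from $r_1=\kappa_6(s\,\mathsf x_1)/720$, this recursion yields $T_4$ and $T_6$. A unit $u\in U_\ell$ contributes $e_u\,\partial_1p_\ell+J_\ell e_u\,\partial_2p_\ell$ to $\nabla\Lambda_4$. Hence $\Gamma_{w2,u1}=H_{wu}$. Later layers add only terms involving later units.

The blocks of $\Gamma$ are polynomials in the weight matrices. So $T_4$ and $T_6$ are sums of trees of diagonal tensors and bounded matrices, and Part D bounds their flattenings. Lemma 3 applies to each $E_m$. ∎

## Appendix B: Proof of Proposition 2

Let $M$ be a fixed polynomial in the weight matrices and their transposes. Its norm is bounded w.o.p. The gradient of $M_{uv}$ in the underlying standard Gaussians is at most $N^{-1/2}$ times a polynomial in the $\|H_\ell\|$. The Gaussian Poincaré inequality in $L^p$ gives $M_{uv}-\mathbb EM_{uv}\prec N^{-1/2}$.

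By symmetry, the mean vanishes for $u\neq v$. For $u=v$, it is $\tau(M)+O(1/N)$ by Wick's formula. It remains to compute these limits by asymptotic freeness.

*The unit's own layer.* For $\ell=1$, take $V=e_u$, so that $V^\top\Sigma_1V=\chi_1$. For $\ell\ge2$, put $j_k=\tau(J_\ell^k)$ and $V=(e_u,J_\ell e_u/\sqrt{j_2})$. Induction gives $\tau(\Sigma_\ell)=\chi_\ell$ and $j_1=0$, so $V$ is orthonormal in the limit. The limits of $S=V^\top\Sigma_\ell V$ and $\Delta=V^\top\Sigma_\ell^2V-S^2$ are

$$S=\chi_\ell I+c_{\ell-1}\begin{pmatrix}0&\sqrt{j_2}\\ \sqrt{j_2}&j_3/j_2\end{pmatrix},\qquad\Delta=c_{\ell-1}^2\operatorname{diag}\Big(0,\frac{j_4-j_2^2-j_3^2/j_2}{j_2}\Big).$$

For $r\ge2$, the free cumulants of $J_\ell$ are $k_r=c_{\ell-1}^r\beta_{\ell-1}^{r-1}\tau(\Sigma_{\ell-1}^r)$. Hence $j_2=k_2>0$. Cauchy–Schwarz gives $k_3^2\le k_2k_4$, and so

$$j_4-j_2^2-j_3^2/j_2=k_4+k_2^2-k_3^2/k_2>0 .$$

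*Passing through layer $j$.* Replace $V$ by $H_jV/\sqrt{\beta_j}$. All free cumulants of $\Omega=H_j^\top H_j$ equal $\beta=\beta_j$. In the limit,

$$V^\top\Omega V=\beta I,\qquad V^\top\Omega\Sigma_j\Omega V=\beta^2S+\beta\chi_jI,$$

$$V^\top\Omega\Sigma_j\Omega\Sigma_j\Omega V=\beta^3(S^2+\Delta)+2\beta^2\chi_jS+\big(\beta^2\tau(\Sigma_j^2)+\beta\chi_j^2\big)I .$$

Orthonormality is therefore preserved, and

$$S\mapsto\chi_{j+1}I+c_j^2\beta S,\qquad\Delta\mapsto c_j^4\beta^2\Delta+c_j^4\beta\,\tau(\Sigma_j^2)I.$$

All the claims follow, since $c_j\neq0$. ∎

## Appendix C: Analysis of Algorithm 1

### A. Finding the Frames

For symmetric $F$, write $m_v=t_\ell(V_v^\top FV_v)$ when $v\in U_\ell$. By Proposition 2, w.o.p.,

$$T_4(F)=\sum_vV_vm_vV_v^\top,\qquad\|T_4(F)\|\le C\max_v\|m_v\|,\qquad\sum_v\|m_v\|^2\le C\|F\|_F^2. \tag{3}$$

Let $\eta_0$ be a small constant and $N^{-1/2+\varepsilon}\le\eta\le\eta_0$. Call Step 0 *$\eta$-accurate* if:

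1. $\|\tilde\Sigma-\Sigma\|\le\eta$.
2. Every listed matrix is within $\eta$, in operator norm, of some $T_4(F)$ with $\|F\|_F\le2$.
3. For every frame $V_u$, some listed matrix is within $\eta_0$ of $V_ut_\ell(f_\ell)V_u^\top$.

**Lemma 4.** *W.o.p., an $\eta$-accurate Step 0 yields exactly one correctly labelled frame for each unobserved unit, with $\|\hat V_u\mp V_u\|\le C\eta$.*

*Proof:* Let $M$ be listed and have a gap of at least $g_0$ after its $k$th singular value, where $k\in\{1,2\}$. Let $Q$ project onto its top $k$ singular vectors, and let $Q_v$ project onto block $v$.

By (3) and Proposition 2, $\|MV_v-V_vm_v\|\le C\eta$. Since $M$ is symmetric, $\|[M,Q_v]\|\le C\eta$. The resolvent formula for a spectral projection of $M^2$ gives $\|[Q,Q_v]\|\le C\eta$. Every principal angle between the two ranges is thus within $C\eta$ of $0$ or $\pi/2$.

For a unit vector $\theta$ in the range of $Q$, (3) also gives

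$$g_0\le\|M\theta\|\le\eta+C\max_v\|Q_v\theta\|.$$

Some block therefore has a small principal angle with this range. If $k=2$ and the range is not close to that whole block, apply the same inequality to the orthogonal direction. Distinct blocks are almost orthogonal. Up to $C\eta$, the range is consequently one of three things: a line in a block, a two-dimensional block, or a sum of two lines from different blocks.

In the last case, $S$ and $\Delta$ are diagonal in a common basis up to $C\eta$, so Step 1 discards the candidate. A two-dimensional block passes the test. The eigenvectors of $\Delta$ recover its frame up to two signs. Then $S_{11}$ gives the label, and $S_{12}$ fixes the relative sign.

Condition 3 and the Davis–Kahan theorem ensure that every block is found. Step 2 therefore retains exactly the one-dimensional blocks, and labels them correctly. ∎

### B. Reading the Weights

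Relabel the estimated frames to match the true ones. Define $B_{\ell i}$ like $\hat B_{\ell i}$, using $V_u$. Write $[\xi_u]$ for the matrix with columns $\xi_u$. The Schur product inequality gives

$$\|[\xi_u\otimes\xi_u']\|\le\|[\xi_u]\|\max_u\|\xi_u'\|. \tag{4}$$

Hence $\|B_{\ell i}\|\le C$ w.o.p. We claim that

$$\|B_{\ell+1,2}^\top\kappa_6B_{\ell1}-36H_\ell\|_F\prec1\quad(\ell<L),\qquad\|\kappa_4B_{L1}-6c_LH_L\|_F\prec1. \tag{5}$$

By Proposition 1, we may replace $\kappa_m$ by $T_m$. Put $g_{vj}=V_v^{\otimes3}\gamma_{\ell' j}$ for $v\in U_{\ell'}$. Its pairing with column $u$ of $B_{\ell i}$ is $\prec N^{-3/2}$ if $v\neq u$. If $v=u$, it differs from $\mathbf 1_{i=j}$ by $\prec N^{-1/2}$. The matrix of pairings is thus a coordinate selection, up to Frobenius error $\prec1$. Since $T_4=6\sum_v(a_v\otimes g_{v1}+b_v\otimes g_{v2})$, the second claim follows.

For the first, consider entry $(w,u)$. The terms $r_v$ contribute $\prec N^{-3/2}$ in total. Symmetrizing a product of two cubics averages over 20 splits of the six indices. The two splits that match the two columns give $360\cdot\frac2{20}\,\Gamma_{w2,u1}=36(H_\ell)_{wu}$, up to a matrix of Frobenius norm $\prec1$.

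Let $o_{vu}$ be the largest absolute inner product between $\{a_v,b_v\}$ and $\{a_u,b_u\}$. Every other split is a bounded sum of terms $\xi^\top\Gamma\xi'$, with $|\xi_{vi}|\le Co_{vw}^2o_{vu}$ and $|\xi'_{vi}|\le Co_{vw}o_{vu}^2$. Both vectors have norm $\prec N^{-1/2}$. These splits contribute $\prec1/N$ per entry, which proves (5).

Two errors remain.

*Frame error.* Lemma 4 gives $\|\hat B_{\ell i}-B_{\ell i}\|_F\le C\eta\sqrt N$. Clipping preserves this bound, since it projects onto a convex set containing $B_{\ell i}$. The flattenings of $T_m$ are bounded and $\|E_m\|_F\prec1$. Replacing $B$ by $\hat B$ in (5) therefore costs $C\eta\sqrt N$, plus a term $\prec1$.

*Sampling error.* The bounds on $\|\kappa_m\|_\flat$ imply $\langle(\theta\cdot y)^m\rangle\le C_m$ for all unit $\theta$ and even $m$. Before clipping, each entry of the sampling error is thus a centered average with variance at most $C/K$. It is also $\prec K^{-1/2}$. Clipping $\hat B$ multiplies this error matrix by contractions.

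The final clipping cannot increase the Frobenius error, and it controls the loss on exceptional events. If Step 0 is $\eta$-accurate w.o.p., we conclude that

$$\mathbb E\operatorname{loss}\le C(\eta^2+N/K),\qquad\operatorname{loss}\prec\eta^2+N/K. \tag{6}$$

### C. The Upper Bound in Theorem 1

For unit $\theta$, the variable $\operatorname{Re}(\theta\cdot\tilde y)^4/4$ has mean $\kappa_4\cdot\theta^{\otimes4}$ and bounded variance. Split a batch into $C_1N$ groups and take the median of the group means. By Chebyshev's and Hoeffding's inequalities, its error is at most $C\sqrt{N/K}$, except with probability $e^{-C_1N/8}$. For large $C_1$, this holds w.o.p. throughout a $1/8$-net of the sphere.

Let $\tilde T$ be a symmetric tensor that minimizes the largest deviation from these medians. Then $\tilde T-\kappa_4$ is $O(\sqrt{N/K})$ on the net, and hence on all quadruples of unit vectors. Construct $\tilde\Sigma$ in the same way.

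For $F$ of rank at most two with $\|F\|_F\le2$, Proposition 1 gives

$$\|\tilde T(F)-T_4(F)\|\le\eta:=C\sqrt{N/K}+N^{-1/2+\varepsilon/3}.$$

The net of matrices contains a point near each $V_uf_\ell V_u^\top$. So Step 0 is $\eta$-accurate when $K/N$ is large enough, and (6) applies. ∎

### D. Proof of Theorem 2

*Concentration.* Let $\tilde y$ be as in (2) with $m=4$, and let $F$ be fixed given the weights. Then

$$\tilde y^\top F\tilde y\prec\|F\|_F. \tag{7}$$

To prove this, expand an even absolute moment into cumulants. A block consisting of the two indices of one copy of $F$ vanishes, since $\sum_a\omega^{2a}=0$. Every remaining block meets at least two copies. Order the copies, and view each cumulant as a map from its indices in the earliest copy to its other indices. The term becomes a composition of flattenings of norm $\prec1$ and copies of $F$. Each copy acts as a vector, covector or matrix of norm at most $\|F\|_F$. This proves (7).

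We also use the following consequence of [18, Theorem A.1]. For independent centered symmetric $n\times n$ matrices $\Xi_b$ and fixed $p\ge2$,

$$\Big(\mathbb E\big\|\textstyle\sum_b\Xi_b\big\|^p\Big)^{1/p}\le C_p\log n\,\Big(\big\|\textstyle\sum_b\mathbb E\,\Xi_b^2\big\|^{1/2}+\big(\mathbb E\max_b\|\Xi_b\|^p\big)^{1/p}\Big). \tag{8}$$

The summands of $Z=(\hat\kappa_4-\kappa_4)(F)$ have norm $\prec N\|F\|_F$ and matrix variance $\prec N\|F\|_F^2$. Thus (7), (8) and Rosenthal's inequality give, for fixed $F'$,

$$\|Z\|\prec\|F\|_F\sqrt{N/K},\qquad F'\cdot Z\prec\|F\|_F\|F'\|_F/\sqrt K. \tag{9}$$

Likewise $\|\hat\kappa_2-\kappa_2\|\prec\sqrt{N/K}$. With Proposition 1, accuracy conditions 1 and 2 hold for $\eta=N^{-1/2+\varepsilon}$.

*The iteration removes the sampling noise.* Suppose that $F'\cdot Z\prec s\|F'\|_F$ for every fixed $F'$. Then $\|Z\|_F\prec sN$. Also $\|\kappa_4(Z)\|\prec s$, by (3) and $\|E_4\|_F\prec1$. For every $F$, moreover,

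$$\|\kappa_4(F)\|\le C\|F\|+\|E_4\|_\flat\|F\|_F\prec\|F\|.$$

Write $F_j=\kappa_4(F_{j-1})+Z_j$ and $\zeta=N/\sqrt K$. The preceding bounds apply to $F_0$ with $s=1$, and to $Z_j$ with $s=\|F_{j-1}\|_F/\sqrt K$. Expanding the recursion gives, inductively,

$$\|F_j\|_F\prec\sqrt N+\zeta^jN,\qquad\|\kappa_4(Z_j)\|\prec\zeta.$$

Our choice of $q$ ensures $\|F_{q-1}\|_F\prec\sqrt N$, so $\|Z_q\|\prec\zeta$ by (9). Hence $\|F_q-\kappa_4^q(F_0)\|\prec\zeta$, where powers denote composition.

Each $E_4(T_4^j(F_0))$ is a Gaussian matrix series with variance at most $C\|E_4\|_\flat^2$. By (8), its norm is $\prec N^{-1/2}$. Telescoping yields, simultaneously for all trials,

$$\|F_q-T_4^q(F_0)\|\prec\zeta .$$

*Every unit is found.* Since $f_\ell$ lies in the range of the self-adjoint map $t_\ell$, there is $f'$ with $t_\ell^q(f')=f_\ell$. By (3), $\|T_4^q(F_0)\|\le C\sqrt{\log N}$ with probability at least $1/2$. Also $T_4^q(V_uf'V_u^\top)=V_uf_\ell V_u^\top+o(1)$ in operator norm.

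Shift the mean of $F_0$ to $C'\sqrt{\log N}\,V_uf'V_u^\top$. With probability at least $1/2$, the matrix $T_4^q(F_0)/(C'\sqrt{\log N})$ is then within $C/C'+o(1)$ of $V_uf_\ell V_u^\top$. The likelihood ratio of this shift has second moment $N^{O(1)}$. By Cauchy–Schwarz, the event has probability $N^{-O(1)}$ without the shift.

Polynomially many trials therefore realize it for every $u$ w.o.p. Rank-two truncation at most doubles the error. For large $C'$, accuracy condition 3 follows from (3). Now (6) gives $\operatorname{loss}\prec1/N$.

*Operator norm.* The two errors in (5) are regular, so Lemma 3 bounds their operator norms by $\prec N^{-1/2}$. Each frame error is $\prec N^{-1/2}$, and hence the matrix of all estimated frames has norm $\prec1$. Telescoping with (4) gives $\|\hat B_{\ell i}-B_{\ell i}\|\prec N^{-1/2}$. The flattenings of $\kappa_4,\kappa_6$ have norm $\prec1$, and the sampling error has Frobenius norm $\prec\zeta$. Clipping is thus inactive, and the total error is $\prec\zeta\le N^{-\delta/2}$. ∎

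## Appendix D: Lower Bounds

### A. The Lower Bound in Theorem 1

Data processing and the concavity of $\log\det$ give

$$I(H_1;Y)\le I(H_1;R\mid X_1)\le\tfrac12N_2N\log\big(1+\chi_1K/(\sigma^2N)\big).$$

Revealing the optimal signed permutations adds $O(N\log N)$ to the information. The Gaussian rate-distortion bound requires $\tfrac12N_2N\log(1/\epsilon)$ nats for normalized error $\epsilon$. Comparing these quantities proves the claim. ∎

### B. Cumulants of a Haar Basis

Let $O$ be Haar distributed on $\mathrm O(N)$, with columns $o_u$. Put $\Phi_d=\sum_uo_u^{\otimes d}$.

**Lemma 5.** *Let $d_0,\dots,d_j$ be positive even integers with sum $2k$, where $4k\le N$. Their joint cumulant tensor satisfies*

$$\|\kappa(\Phi_{d_0},\dots,\Phi_{d_j})\|_F\le(4k)^{6k}N^{1-k/2}.$$

*Proof:* For a pairing $\pi$ of the $2k$ indices, let $\mathbf 1_\pi$ be the tensor indicating that paired indices agree. Weingarten's formula expands the moments of the $\Phi_d$ in these tensors. The coefficients are sums of entries of the inverse Gram matrix of the $\mathbf 1_\pi$, times powers of $N$ with at most one power for each factor $\Phi_d$.

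The Gram matrix has orthogonal eigenspaces independent of $N$. Its eigenvalues are $\prod_{(a,b)\in\lambda}(N+2b-a-1)$, for partitions $\lambda$ of $k$ [19].

The cumulant is therefore $\sum_\pi w_\pi(N)\mathbf 1_\pi$, where each $w_\pi$ is rational and has no pole in $|N|>2k$. On the complex circle $|N|=4k$, all the inverse Gram entries involved have modulus at most one. The moment-cumulant formula then gives $|w_\pi|\le k^{2k}(2k)^k(4k)^k\le(4k)^{4k}$.

Next fix $k$ and let $N\to\infty$. The coefficient $w_\pi$ is an entry of the cumulant involving only $k$ rows of $O$. These rows have the law of $(GG^\top)^{-1/2}G$, where $G$ is a $k\times N$ Gaussian matrix. Each relevant entry of $\Phi_d$ is thus $N^{1-d/2}$ times a function of the empirical moments of the columns of $G$, smooth near their mean. Lemma 1 gives $w_\pi(N)=O(N^{j+1-k}N^{-j})=O(N^{1-k})$.

The maximum principle, applied to $N^{k-1}w_\pi(N)$ outside the circle, yields $|w_\pi(N)|\le(4k)^{5k}N^{1-k}$. There are at most $(2k)^k$ pairings, and $\|\mathbf 1_\pi\|_F=N^{k/2}$. ∎

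The use of rationality to make an asymptotic bound uniform is in the spirit of [20].

### C. Proof of Theorem 3

Write $H_1=GO$, where $G$ has the law of $H_1$ and $O$ is an independent Haar matrix. Condition on $G$, the later weights and the later noise. This reveals $\mathcal G$ and leaves $O$ Haar distributed.

We may assume that $G,H_2,\dots,H_L$ have norm at most $C_0$, since the complementary event contributes $o(1)$ to $\mathbb E\|T_{\rm in}\|_F^2$. Put $\sigma'=\sigma/C_0$ and

$$R'=OX_1/\sigma'+W,$$

with $W$ standard Gaussian. We can generate $R$ as $\sigma'GR'$ plus independent Gaussian noise. Averaging $f$ over that noise does not increase its degree or its error. Also $T_{\rm in}=(H_L\cdots H_2G)^{\otimes4}\Phi_4$. It therefore suffices to show that the projection of $\Phi_4$ onto polynomials in $R'$ of degree at most $D=N^{\delta/60}$ has bounded $L^2$ norm.

We use [13, Theorem 2.2]. For a signal $Z$ observed in standard Gaussian noise and a target $\xi$, the squared norm of this projection is at most $\sum_{|a|\le D}k_a^2/a!$, where the sum is over multi-indices and

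$$\sum_a\frac{k_a\theta^a}{a!}=\frac{\mathbb E[\xi e^{\theta\cdot Z}]}{\mathbb E\,e^{\theta\cdot Z}} .$$

For a homogeneous term $S\cdot\theta^{\otimes d}$, the corresponding norm is at most $\sqrt{d!}\,\|S\|_F$. We apply this to every entry of $\Phi_4$.

Write $\log\mathbb E\,e^{s\mathsf x_1/\sigma'}=\sum_d\psi_ds^d$. Assumption 2 gives $|\psi_d|\le C^d$. After averaging over $X_1$, the quadratic term does not depend on $O$ and cancels from the ratio. The ratio becomes

$$\sum_{j\ge0}\frac1{j!}\,\kappa(\Phi_4,\underbrace{\mathcal H,\dots,\mathcal H}_{j}),\qquad\mathcal H=\sum_{d\ge4,\ d\text{ even}}\psi_d\sum_{b=1}^K\Phi_d\cdot\theta_b^{\otimes d}.$$

The term $j=0$ has squared norm $\|\mathbb E\Phi_4\|_F^2=3N/(N+2)\le3$.

A term of degree $d\ge4$ is indexed by one of at most $2^d$ compositions $d=d_1+\dots+d_j$, with $j\le d/4$. The sums over $b$ multiply its Frobenius norm by $K^{j/2}\le K^{d/8}$. Lemma 5 applies with $2k=d+4$, so $k\le d$. The terms of positive degree have total norm at most

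$$\sum_{4\le d\le D}C^d\sqrt{d!}\,(4d)^{6d}K^{d/8}N^{-d/4}\le\sum_{d\ge4}\big(CD^{13/2}N^{-\delta/8}\big)^d=o(1).$$

The projection is bounded, which proves the theorem. ∎
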